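# A duality-free proof of the single-level reformulation under controllable uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Under controllable uncertainty, an optimizer pays to shrink the intervals of uncertain costs before an adversary picks a scenario. Ley, Marx, Merkert, Niemann and Stiller studied this three-level problem for known hedging points, non-empty budgeted scenario sets and an underlying linear program with non-negative costs and variables. They showed that it equals a single-level non-linear program. For binary queries with linear costs it equals a mixed integer linear program, once the underlying problem is scaled to have optimal solutions in the unit cube. We give a short, self-contained proof of both results: we minimize one smooth function over a compact set and read the adversary's scenario off its gradient. The proof uses no duality theorem, minimax theorem, separation theorem or McCormick envelope.

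## 1 Introduction

### 1.1 Motivation

Optimization under controllable uncertainty [LMM+23] with known hedging points has three levels. The optimizer buys queries that narrow the cost intervals. An adversary then distributes a budget of deviations. Finally, the optimizer solves the underlying problem for the resulting costs. The main result of [LMM+23] turns this into one mixed integer linear program (MIP) when the underlying problem is a linear program (LP) and the queries are binary with linear costs.

The proof given there has four stages:

1. Dualize the underlying LP.
2. Merge the dual with the adversary's problem, dualize again and eliminate one family of multipliers (Theorem 3.3 there).
3. Bound the remaining multipliers at an optimal solution (Lemma 3.5).
4. Use these bounds in McCormick envelopes (Theorem 3.14).

We replace the first three stages by one application of the fact that a differentiable function has no feasible descent direction at a minimizer. The bound needed for the MIP is built into the set over which we minimize, so it requires no separate proof. The fourth stage becomes a check of the two cases $x_e=0$ and $x_e=1$.

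The theorems and the formulations are those of [LMM+23]. Our contribution is the proof.

### 1.2 Related work

The derivations of such reformulations that we know all import a strong duality or minimax theorem. The tools we use instead come from non-linear programming.

**Controllable uncertainty** The closest work is [LMM+23]. Our comparison and theorem numbers refer to the version in which the two reformulations are Theorems 3.3 and 3.14. We have not compared with the proofs in the revisions of 2024 and 2025.

**Robust optimization** Budgeted uncertainty is due to Bertsimas and Sim [BS03]. They also express the worst-case cost through one threshold $\theta$, and our function $G$ below is their expression adapted to shrunken intervals. For two-stage problems with an LP in the last stage, Goerigk, Kasperski and Zieliński [GKZ19, Section 4] swap the inner levels by the minimax theorem and then dualize. For decision-dependent uncertainty sets, one usually dualizes, bounds the multipliers and linearizes as in [McC76]; see [NS18, LSST25].

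**Smoothing** Rounding off the kink of a piecewise linear penalty is a classical device [PZ94, CM95]. Nesterov [Nes05] recovers the maximizing player's strategy from the gradient of a smoothed maximum. McShane [McS73] obtains Lagrange multipliers from minimizers of penalized functions on a compact set. We borrow these ideas. The point specific to our problem is that a single smoothing handles the exchange of levels, the budget constraint and the bound on $\theta$ together.

**Structure of the paper** Section 2 fixes the model. Section 3 proves one lemma and derives both reformulations from it. Section 4 concludes.

## 2 Model and assumptions

Let $Y\subseteq\mathbb R^n_{\ge0}$ be a non-empty polyhedron, for instance $Y=\{y\ge0\mid Ay=a\}$ as in [LMM+23]. Let $c,d\in\mathbb R^n_{\ge0}$. In a scenario $u\in[0,1]^n$, the underlying problem is to minimize
$$f(u,y)=(c+d\cdot u)^\top y$$
over $y\in Y$, where $d\cdot u$ is the elementwise product. Since costs and variables are non-negative, the minimum is attained at one of the finitely many vertices of $Y$.

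A query $x$ is taken from a non-empty set $X\subseteq\mathbb R^n_{\ge0}$ at cost $q(x)\ge0$. We are given hedging points $b\in[0,1]^n$ and query functions $\phi_e^\ell,\phi_e^u:\mathbb R_{\ge0}\to[0,1]$ for $e\in[n]=\{1,\dots,n\}$. The query confines $u_e$ to the interval with endpoints
$$\ell_e=\phi^\ell_e(x_e)\,b_e,\qquad h_e=1-\phi^u_e(x_e)(1-b_e).$$
Thus $0\le\ell_e\le b_e\le h_e\le1$. For a budget $\Gamma\ge 0$, the remaining scenarios are
$$\mathcal U(x)=\{u\in\mathbb R^n\mid \ell\le u\le h,\ \mathbf 1^\top u\le\Gamma\}.$$
The problem with known hedging points is
$$\min_{x\in X}\ q(x)+V(x),\qquad V(x)=\max_{u\in\mathcal U(x)}\ \min_{y\in Y}f(u,y). \tag{KHP}$$
The outer minimum is read as an infimum when it is not attained. As in [LMM+23], the following holds throughout.

**Assumption 2.1** (Adversarial feasibility). For every $x\in X$, the set $\mathcal U(x)$ is non-empty. Equivalently, $\ell\in\mathcal U(x)$.

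The next assumption concerns only the MIP.

**Assumption 2.2** (Scaling). For every $x\in X$ and $u\in\mathcal U(x)$, the underlying problem has an optimal solution in $[0,1]^n$.

This assumption is implicit in [LMM+23], whose MIP contains the constraint $y\in[0,1]^n$. For $Y=\{2\}$, for example, that MIP would be infeasible. It is automatic for 0-1 polytopes, and it excludes no LP.

**Observation 2.3.** Every instance satisfies Assumption 2.2 after a rescaling that leaves $V$ unchanged.

*Proof.* Let $M\ge1$ bound all coordinates of the vertices of $Y$. Replace $(Y,c,d)$ by $(Y/M,Mc,Md)$. $\square$

## 3 From three levels to one

### 3.1 The inner two levels for a fixed query

Fix $x\in X$. For $y\in Y$ and $\theta\ge0$, write $t_e=d_ey_e-\theta$ and
$$G(y,\theta)=c^\top y+\Gamma\theta+\sum_{e\in[n]}\max\{\ell_et_e,\ h_et_e\}.$$
For every vector $u$, expanding both sides gives
$$c^\top y+\Gamma\theta+u^\top t=f(u,y)+\theta\,(\Gamma-\mathbf 1^\top u). \tag{1}$$

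**Lemma 3.1.** Let $K\subseteq Y$ be a compact convex set that contains an optimal solution of the underlying problem for every $u\in\mathcal U(x)$. Let $D$ satisfy $d_ey_e\le D$ for all $y\in K$ and $e\in[n]$. Then

(a) $G(y,\theta)\ge V(x)$ for all $y\in Y$ and $\theta\ge0$;

(b) equality holds for some $(y,\theta)\in K\times[0,D]$.

*Proof.* (a) For $u\in\mathcal U(x)$, the left side of (1) is at most $G(y,\theta)$, and the right side is at least $\min_{y'\in Y}f(u,y')$. Maximize over $u$.

(b) Let $\varepsilon>0$. Choose continuous functions $\sigma_e:\mathbb R\to[\ell_e,h_e]$ equal to $\ell_e$ on $(-\infty,0]$ and to $h_e$ on $[\varepsilon,\infty)$. Then
$$\max\{\ell_es,\ h_es\}\le\sigma_e(s)\,s+\varepsilon\qquad\text{for all }s\in\mathbb R, \tag{2}$$
because the left side equals $\sigma_e(s)s$ unless $0<s<\varepsilon$, in which case it is below $\varepsilon$.

Let $(y,\theta)$ minimize the continuously differentiable function
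$$c^\top y+\Gamma\theta+\sum_{e\in[n]}\int_0^{d_ey_e-\theta}\sigma_e(s)\,ds$$
over the compact convex set $K\times[0,D]$, and put $u_e=\sigma_e(t_e)\in[\ell_e,h_e]$. The gradient at this minimizer is
$$\bigl(c+d\cdot u,\ \ \Gamma-\mathbf 1^\top u\bigr).$$

We have $u\in\mathcal U(x)$. Indeed, if $\theta<D$, then increasing $\theta$ is feasible, so $\Gamma-\mathbf 1^\top u\ge0$. If $\theta=D$, then $t\le0$, so $u=\ell$ and Assumption 2.1 applies.

Let $y'\in K$ be optimal for the scenario $u$. The derivative at $(y,\theta)$ in the direction of $(y',0)$ is non-negative, that is,
$$f(u,y')-f(u,y)-\theta\,(\Gamma-\mathbf 1^\top u)\ge0.$$
Together with (2) and (1), this gives
$$G(y,\theta)-n\varepsilon\ \le\ f(u,y)+\theta\,(\Gamma-\mathbf 1^\top u)\ \le\ f(u,y')\ \le\ V(x).$$
As $\varepsilon$ was arbitrary, the minimum of the continuous function $G$ over $K\times[0,D]$ is at most $V(x)$. By (a), it equals $V(x)$. $\square$

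### 3.2 The non-linear program for general queries

We write $s^+=\max\{s,0\}$. The following result allows arbitrary query functions and unbounded $Y$.

**Theorem 3.2** (Single-level NLP, [LMM+23, Theorem 3.3]). Under Assumption 2.1, problem (KHP) has the same infimum and the same optimal queries as
$$
\begin{aligned}
\min_{x,y,\beta,\theta}\quad&\Gamma\theta+q(x)+\sum_{e\in[n]}\Bigl(\beta_e+c_ey_e+\phi^\ell_e(x_e)b_e(d_ey_e-\beta_e-\theta)+\phi_e^u(x_e)\beta_e(b_e-1)\Bigr)\\
\text{s.t.}\quad&d_ey_e-\beta_e\le\theta\qquad\forall e\in[n]\\
&x\in X,\quad y\in Y,\quad\beta\ge0,\quad\theta\ge0.
\end{aligned}
$$

*Proof.* Fix $x$. The objective equals
$$q(x)+c^\top y+\Gamma\theta+\sum_{e\in[n]}\bigl(\ell_et_e+(h_e-\ell_e)\beta_e\bigr),$$
and the constraints on $\beta$ say $\beta_e\ge t_e^+$. Since $h_e\ge\ell_e$, the choice $\beta_e=t_e^+$ is optimal, and it gives the value $q(x)+G(y,\theta)$. Apply Lemma 3.1 with $K$ the convex hull of the vertices of $Y$ and $D$ large enough. It shows that the minimum over $y$ and $\theta$ is attained and equals $q(x)+V(x)$. $\square$

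### 3.3 The mixed integer program for binary queries

Queries are *binary* if all query functions equal $\phi$, where $\phi(s)=0$ for $s<1$ and $\phi(s)=1$ for $s\ge1$. The set $X$ must then contain the rounded vector $\phi(x)=(\phi(x_e))_{e\in[n]}$ whenever it contains $x$. This covers $X=\mathbb R^n_{\ge0}$ and $X=\{0,1\}^n$. The MIP of [LMM+23] places no further restriction on $x$ and corresponds to these two cases.

**Theorem 3.3** (Single-level MIP, [LMM+23, Theorem 3.14]). Let Assumptions 2.1 and 2.2 hold. Let the queries be binary, with $\phi(X)\subseteq X$ and costs $q(x)=\sum_e q_ex_e$, where $q_e\ge0$. Put $D=\max_ed_e$. Then (KHP) has an optimal query, and its optimal value is that of
$$
\begin{aligned}
\min_{x,y,z,\beta,\theta}\quad&\Gamma\theta+\sum_{e\in[n]}\bigl(q_ex_e+c_ey_e+\beta_e+z_e\bigr)\\
\text{s.t.}\quad&d_ey_e-\beta_e\le\theta&&\forall e\in[n]\\
&z_e\ge-(b_eD+d_e)x_e&&\forall e\in[n]\\
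&z_e\ge b_ed_e(x_e+y_e-1)-b_e\theta-\beta_e&&\forall e\in[n]\\
&\beta\ge0,\quad\theta\ge0\\
&y\in Y\cap[0,1]^n,\quad x\in X\cap\{0,1\}^n.
\end{aligned}
$$
This program has $O(n)$ constraints besides those describing $X$ and $Y$. The $x$-parts of its optimal solutions are exactly the optimal queries in $\{0,1\}^n$.

*Proof.* Replacing $x$ by $\phi(x)\le x$ preserves $\mathcal U(x)$ and does not increase $q(x)$. So the finite set $X\cap\{0,1\}^n$ contains an optimal query. It remains to show that, for each fixed $x$ in this set, the MIP has minimum $q(x)+V(x)$.

Fix also $y\in Y\cap[0,1]^n$ and $\theta\ge0$. The constraints on $(\beta_e,z_e)$ read
$$\beta_e\ge t_e^+,\qquad z_e\ge-(b_eD+d_e)x_e,\qquad\beta_e+z_e\ge b_et_e-b_ed_e(1-x_e).$$

- If $x_e=0$, then $[\ell_e,h_e]=[0,1]$. The first two constraints give $\beta_e+z_e\ge t_e^+$. Equality holds for $(\beta_e,z_e)=(t_e^+,0)$, which is feasible because $t_e^+\ge b_et_e$.
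- If $x_e=1$, then $\ell_e=h_e=b_e$. The third constraint gives $\beta_e+z_e\ge b_et_e$. Equality holds for $(\beta_e,z_e)=(d_e,\,b_et_e-d_e)$, which is feasible when $\theta\le D$, because then $-D\le t_e\le d_e$.

In both cases the lower bound is $\max\{\ell_et_e,h_et_e\}$. Hence the objective is always at least $q(x)+G(y,\theta)$, and this value is attained whenever $\theta\le D$. Lemma 3.1 with $K=Y\cap[0,1]^n$ shows that the minimum is $q(x)+V(x)$. $\square$

## 4 Conclusion and outlook

Both single-level reformulations for known hedging points follow from Lemma 3.1, whose proof needs only the existence of a minimum on a compact set and the first-order condition there. The only polyhedral fact used is that the underlying LP has an optimal vertex. It serves to choose $K$ in Theorem 3.2 and to rescale in Observation 2.3.

The lemma proves the exchange of levels that other derivations import. To see this, let $Y$ be the convex hull of the columns of a non-negative matrix, and take $c=0$, $d=\mathbf 1$, $\ell=0$, $h=\mathbf 1$ and $\Gamma=1$. Then $V(x)$ is the max-min value of the matrix game, while $G(y,\theta)\ge\max_ey_e$. So part (b) contains the non-trivial inequality of von Neumann's minimax theorem.

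The lemma does not use that $Y$ is a polyhedron, so it also applies to compact convex sets $Y\subseteq\mathbb R^n_{\ge0}$. It does use convexity. In particular, it does not cover the four-level problem of [LMM+23] with unknown hedging points, where a discrete solution is chosen before the final scenario.

## References

[BS03] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming* 98:49–71, 2003.

[CM95] C. Chen and O. L. Mangasarian. Smoothing methods for convex inequalities and linear complementarity problems. *Mathematical Programming* 71:51–69, 1995.

[GKZ19] M. Goerigk, A. Kasperski and P. Zieliński. Robust two-stage combinatorial optimization problems under convex uncertainty. arXiv:1905.02469, 2019.

[LMM+23] E. Ley, R. Marx, M. Merkert, T. Niemann and S. Stiller. Robust optimization under controllable uncertainty. Preprint, Optimization Online, 2023; revised 2024 and 2025.

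[LSST25] H. Lefebvre, M. Schmidt, S. Stevens and J. Thürauf. A computational study for solving decision-dependent robust problems as bilevel optimization problems. arXiv:2503.01559, 2025.

[McC76] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I — Convex underestimating problems. *Mathematical Programming* 10:147–175, 1976.

[McS73] E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly* 80:922–925, 1973.

[Nes05] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming* 103:127–152, 2005.

[NS18] O. Nohadani and K. Sharma. Optimization under decision-dependent uncertainty. *SIAM Journal on Optimization* 28:1773–1795, 2018.

[PZ94] M. Ç. Pınar and S. A. Zenios. On smoothing exact penalty functions for convex constrained optimization. *SIAM Journal on Optimization* 4:486–511, 1994.
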